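\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\bb}{\mathbf b}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Optimal Error Rates for Finite-Order Linear Time-Invariant Compensation of Sensor Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observer of Feng, Wu and Guo compensates infinite-dimensional sensor dynamics by running a copy of the sensor, so that the control does not excite the estimation error. We determine how closely a linear time-invariant observer with $n$ states can reproduce this property. The plant is a minimal single-input single-output ODE, unstable and without imaginary eigenvalues. The sensor is an exponentially stable regular system that satisfies a compactness condition and whose transfer function is irrational and nonzero at the unstable eigenvalues. Up to a factor $(1\pm\varepsilon)^n$ and a bounded shift of the index, the least $H^2$ norm from the control to the error is $\kappa^n\chi_n$, where $\kappa$ depends only on the plant and $\chi_n$ only on the sensor. For a delay $\tau$, its $n$th root is asymptotic to $e\kappa\tau/(4n)$. For a unit heat rod with collocated input and output, the root is asymptotic to $2\pi e^2\kappa/(\Gamma(1/4)^4n^2)$. We then bound the noise variance by any constant above its least possible value. The error for the delay can then decay no faster than geometrically, while the error for the rod still decays factorially, with a rate constant that we compute exactly.
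\end{abstract}

\section{Introduction}

A sensor governed by a partial differential equation turns the observation of a finite-dimensional plant into an infinite-dimensional problem. For delay and diffusion this problem was solved by backstepping \cite{KS,Kr}. Feng, Wu and Guo \cite{FWG} treated the abstract cascade
\begin{equation}\label{cascade}
\dot x_1=A_1x_1+B_1C_2x_2,\qquad \dot x_2=A_2x_2+B_2u,\qquad y=C_1x_1,
\end{equation}
with sensor state $x_1$ and plant state $x_2$, and obtained the gains of a Luenberger-like observer from a Sylvester equation; see also \cite{Na}. Their estimation error decays exponentially and is independent of the control $u$. But their observer contains the whole sensor equation, even when $x_2\in\R^d$ as in \cite[Corollary 6.1]{FWG}.

We ask how far this observer can be reduced. An \emph{observer of order $n$} is a real system
\begin{equation}\label{observer}
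\dot z=A_oz+B_yy+B_uu,\qquad \hat x_2=C_oz+D_oy,\qquad z\in\R^n,\quad A_o\text{ Hurwitz}.
\end{equation}
It need not estimate $x_1$. Let $K$ and $K_u$ be its transfer functions from $y$ and from $u$, and let $E$ be the transfer function of \eqref{cascade}--\eqref{observer} from $u$ to $x_2-\hat x_2$. With $\|\cdot\|$ the $H^2$ norm, put
\begin{equation}\label{defE}
\E_n=\inf\|E\|,\qquad \E_n(v)=\inf\{\|E\| : \|K\|^2\le v\},
\end{equation}
the infima being over all observers of order $n$. Within a factor $\sqrt d$, $\|E\|$ is the largest error that a control of unit energy can cause. The number $\|K\|^2$ is the error variance due to unit white measurement noise. The observer of \cite{FWG} has $E=0$.

Finite-order observers are usually obtained by approximating a fixed infinite-dimensional model or design. For approximation of a fixed delay system the optimal rates are algebraic in $n$, by the work of Glover, Lam and Partington \cite{GLP}; see \cite{PM} for predictors. Error bounds for particular reduced observers are given in \cite{Aa,SKP}, and necessary conditions for optimal fixed-order estimation in \cite{BH}. These results do not determine \eqref{defE}, in which $K$ is free to change with $n$. We know of no earlier lower bound for \eqref{defE}, and of no earlier determination of its rate.

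Under assumptions (A) and (B) of Section \ref{pre}, we prove matching lower and upper bounds in which the plant and the sensor separate. The sensor enters through a sequence $\chi_n$ of Chebyshev type, and the plant through a number $\kappa$, which is the largest eigenvalue when the unstable eigenvalues are real. A noise bound $v$ enters through $h(v)$, the longest additional measurement delay that an observer of unrestricted order could tolerate at variance $v$. For the two PDEs used as examples in \cite{FWG}, taken here as sensors and without a reaction term, the asymptotics as $n\to\infty$ are as follows.
\[
\begin{array}{l|c|c}
\text{sensor}&\E_n^{1/n}&\E_n(v)^{1/n},\quad h(v)>0\\ \hline
\rule{0pt}{20pt}\text{delay }\tau&\dfrac{e\kappa\tau}{4n}&(1+o_{v\to\infty}(1))\dfrac{e\tau}{8h(v)}\\[10pt]
\text{heat rod}&\dfrac{2\pi e^2\kappa}{\Gamma(1/4)^4\,n^2}&\dfrac{\pi e^2}{\Gamma(1/4)^4\,h(v)\,n}
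\end{array}
\]
Thus an error $\epsilon$ through the rod needs asymptotically $\log(1/\epsilon)/(2\log\log(1/\epsilon))$ states, and twice as many if the noise variance is kept bounded. We make no claim about time-varying or nonlinear observers.

Several tools are borrowed. Removing finitely many eigenvalues of a compact operator is standard in the analysis of Krylov methods \cite{Ne}. For diffusive sensors, $\chi_n$ is the norm of a Cauchy biorthogonal polynomial \cite{BGS}. Root asymptotics of such polynomials are known for regular measures on intervals \cite{FLM}, whereas our measure is discrete. To handle it we use orthogonality with a varying weight, as in rational approximation of Markov functions \cite{Go}, and adapt to a different kernel the constrained equilibrium method of Rakhmanov \cite{Ra} and Kuijlaars and Van Assche \cite{KV}. Writing the extremal measure as a superposition of equilibrium measures follows \cite{BR}.

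Section \ref{mot} solves the scalar delay problem directly. Section \ref{pre} fixes the setting. Section \ref{low} proves an inequality satisfied by every observer, and Section \ref{des} gives a design that nearly attains it. The two general theorems are in Section \ref{main}. They are applied to delays in Section \ref{delay} and to diffusive sensors in Section \ref{heat}, and Section \ref{con} concludes. Two explicit computations are left to the Appendix.

We write $\C_+=\{\re s>0\}$ and $H^2=H^2(\C_+)$, normed so that the Laplace transform $f\mapsto\hat f$ is an isometry from $L^2(0,\infty)$. Both norms are written $\|\cdot\|$, and $\|F\|=\infty$ if $F\notin H^2$. A polynomial is Hurwitz if its zeros lie in $\{\re s<0\}$. The relation $F_1\equiv F_2\pmod q$ means that $(F_1-F_2)/q$ is analytic at the zeros of $q$. The letters $c,C$ denote positive constants independent of $n$.

\section{Motivation}\label{mot}

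The simplest case already shows the product structure. Consider
\begin{equation}\label{scalar}
\dot x_2(t)=ax_2(t)+u(t),\qquad y(t)=x_2(t-\tau),\qquad a,\tau>0,
\end{equation}
and set
\begin{equation}\label{chidelay}
\chi_n=\frac{n!\,\tau^{n+1/2}}{(2n)!\sqrt{2n+1}}\sim\sqrt{\frac{\pi\tau}2}\;\frac{(\tau/4)^n}{n!}.
\end{equation}

\begin{lemma}\label{Lscalar}
For \eqref{scalar}, $\E_n\sim e^{a\tau/2}a^n\chi_n$ as $n\to\infty$. For every $n\ge1$,
\[
\E_n\ge e^{a\tau/2}a^n\chi_n\Big[1+(2n+1)(a\tau/4)^{2n}/n!^2\Big]^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi_n(t)=t^n(\tau-t)^n$ on $[0,\tau]$ and $\psi_n=0$ elsewhere. By Rodrigues' formula, $\psi_n^{(n)}$ is a multiple of the $n$th Legendre polynomial of $[0,\tau]$, and
\[
\|\psi_n^{(n)}\|^2=\frac{n!^2\tau^{2n+1}}{2n+1},\qquad \int\psi_n=\chi_n\|\psi_n^{(n)}\|,\qquad \|\psi_n\|^2\le\tau(\tau/2)^{4n}.
\]
On $(0,\tau)$ the impulse response of $E$ is $f(t)=e^{at}-C_oe^{A_ot}B_u$. With $q(s)=\det(s-A_o)$, integration by parts gives
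\[
q(a)\int e^{at}\psi_n\,dt=\int_0^\tau f\;q(-d/dt)\psi_n\,dt .
\]
The coefficients of $q$ are positive, so $|q(i\omega)|\le q(|\omega|)\le q(a)\max(1,|\omega|/a)^n$. Jensen's inequality and Plancherel's theorem now yield
\[
e^{a\tau/2}\int\psi_n\le\|E\|\big(\|\psi_n\|^2+a^{-2n}\|\psi_n^{(n)}\|^2\big)^{1/2},
\]
which implies the lower bound.

Conversely, given $A_o,B_u,C_o$, choose $B_y=(a-A_o)e^{A_o\tau}B_u$ and $D_o=e^{a\tau}-C_oe^{A_o\tau}B_u$. For an impulse $u$ and $t>\tau$ we get $z(t)=e^{a(t-\tau)}e^{A_o\tau}B_u$ and $\hat x_2(t)=e^{at}$. Hence $\|E\|=\|f\|_{L^2(0,\tau)}$. Let $A_o$ be a Jordan block whose eigenvalue increases to $0$. This shows that $\E_n$ is at most the distance in $L^2(0,\tau)$ from $e^{at}$ to the polynomials of degree less than $n$. The $j$th orthonormal Legendre coefficient of $e^{at}$ has modulus
\[
a^j\chi_j\int e^{at}\psi_j\Big/\!\int\psi_j\sim e^{a\tau/2}a^j\chi_j .
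\]
The term $j=n$ dominates the sum of squares over $j\ge n$.
\end{proof}

This argument uses the fact that a delay transmits nothing before time $\tau$, which is false for diffusion. It also leaves the noise amplification uncontrolled. The next four sections deal with both points.

\section{Preliminaries on the plant and the sensor}\label{pre}

We use regular linear systems as in \cite[Section 3]{FWG}, and assume the following.

\medskip
\noindent{\bf (A)} All data are real, and $u$, $C_2x_2$, $y$ are scalar. The triple $(A_2,B_2,C_2)$ on $\R^d$ is controllable and observable. The matrix $A_2$ has no eigenvalue on $i\R$, and $\Sigma=\sigma(A_2)\cap\C_+$ is nonempty. The sensor $(A_1,B_1,C_1)$ is regular and exponentially stable. Its transfer function $G(s)=C_{1\Lambda}(s-A_1)^{-1}B_1$ is not rational and has no zero in $\Sigma$.
\medskip

Write $\varphi(s)=\det(s-A_2)$, $(s-A_2)^{-1}B_2=\bb/\varphi$ and $\nu=C_2\bb$. The polynomials $\nu$ and $\varphi$ are coprime. Let $\varphi_+$ be the monic factor of $\varphi$ that carries its zeros in $\C_+$. Then
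\begin{equation}\label{Eform}
E=\frac{\bb-KG\nu}{\varphi}-K_u,
\end{equation}
so $\|E\|<\infty$ if and only if
\begin{equation}\label{interp}
K\equiv\bb/(G\nu)\pmod{\varphi_+}.
\end{equation}

\begin{remark}
An observer with $\|E\|<\infty$ also forgets initial data exponentially. For $u=0$ the Laplace transform of its error is
\[
(I-KGC_2)(s-A_2)^{-1}x_2(0)-KC_1(s-A_1)^{-1}x_1(0)-C_o(s-A_o)^{-1}z(0).
\]
By \eqref{interp} and controllability, the first term has no pole in $\Sigma$. Hence $e^{\omega t}(x_2-\hat x_2)$ is square integrable for some $\omega>0$.
\end{remark}

The constant attached to the plant is
\begin{equation}\label{kappa}
\kappa=\inf\Big\{\max_{\lambda\in\Sigma}|q(\lambda)|^{1/\deg q} : q\text{ real, monic, Hurwitz, nonconstant}\Big\}.
\end{equation}
It satisfies $\max_\Sigma\re\lambda\le\kappa\le\max_\Sigma|\lambda|$.

For a scalar function $\phi$ analytic near $\Sigma$, let $\I[\phi]$ be the unique function $\boldsymbol\pi(s)/\varphi_+(-s)$, with $\boldsymbol\pi$ a vector polynomial of degree less than $\deg\varphi_+$, such that $\I[\phi]\equiv\phi\,\bb/(G\nu)\pmod{\varphi_+}$. It is orthogonal to all $H^2$ functions divisible by $\varphi_+$. It is therefore the unique $H^2$ function of least norm in its congruence class. Cauchy's estimates give $\|\I[\phi]\|\le C_{\mathcal U}\sup_{\mathcal U}|\phi|$ for every neighbourhood $\mathcal U$ of $\Sigma$. For $h\ge0$ put
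\begin{equation}\label{V}
V(h)=\|\I[e^{hs}]\|^2=\min\{\|K\|^2 : K\in e^{-hs}H^2\text{ satisfies \eqref{interp}}\}.
\end{equation}
This function is continuous, nondecreasing and unbounded. It is strictly increasing: if $V(h)=V(h')$ with $h<h'$, uniqueness gives $\I[e^{hs}]=e^{-(h'-h)s}\I[e^{h's}]$, which is impossible for nonzero rational functions. For $v>V(0)$ we define $h(v)>0$ by $V(h(v))=v$. For $v<V(0)$ we have $\E_n(v)=\infty$. If $A_2=a$ and $B_2=C_2=1$, then $V(h)=2ae^{2ah}/G(a)^2$.

We turn to the sensor. Define $g\in L^2(0,\infty)$ by $\hat g(s)=(G(0)-G(s))/s$, so that $G(0)-g$ is the step response. Let $\T_tf=f(\cdot+t)$, and let $\HH$ be the closed complex span of $\{\T_tg:t\ge0\}$. Our second assumption is the following.

\medskip
\noindent{\bf (B)} The semigroup $\T_t$ is exponentially stable on $\HH$, and $J=\int_0^\infty\T_t\,dt$ is compact on $\HH$.
\medskip

This holds if $A_1$ has compact resolvent and $(A_1,C_1)$ is exactly observable. In that case the output map identifies $e^{A_1t}$ with $\T_t$ on a closed subspace containing $g$, which is the output of the state $-A_1^{-1}B_1$. Diffusive sensors are checked in Section \ref{heat}. The sequence attached to the sensor is
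\begin{equation}\label{chi}
\chi_n=\min\{\|P(J)g\| : P\text{ a monic polynomial of degree }n\}.
\end{equation}
The minimum is attained by a real polynomial. It is positive because $G$ is not rational, and $\chi_{n+1}\le\|J\|\chi_n$. Since $-J$ is the inverse of the generator of $\T_t$,
\begin{equation}\label{res}
J(I+\zeta J)^{-1}=\int_0^\infty e^{-\zeta t}\T_t\,dt\quad(\zeta\in\C_+),\qquad \|(I+\zeta J)^{-1}\|\le2\quad(\zeta>0).
\end{equation}

\begin{definition}
A \emph{deflation at level} $R\ge1$ is a real monic polynomial $\Delta$ with zeros in $\C_+$, together with a constant $M$, such that
\[
\|J^jf\|\le MR^{-j}\|f\|\qquad\text{for all }j\ge0\text{ and }f\in\HH_R:=\Delta(J)\HH .
\]
Its \emph{degree} is $\ell=\deg\Delta$, and its \emph{cost} is $\Theta=M\|\Delta(J)\|(1+\|\Delta(-J)^{-1}\|)$. The sensor has \emph{type at most} $\tau$ if deflations can be chosen with $\ell=o(R/\log R)$ and $\log\Theta\le(\tau+o(1))R$ as $R\to\infty$.
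\end{definition}

Under (B) there is a deflation at every level. Take for $\Delta$ the characteristic polynomial of $J$ on the spectral subspace of its eigenvalues of modulus at least $1/R$. These lie in $\C_+$, because an eigenvalue $\xi$ has eigenfunction $e^{-t/\xi}$. On the complementary spectral subspace, the spectral radius is less than $1/R$.

On $\HH_R$ we use the norm $\|f\|_R=\sup_{j\ge0}R^j\|J^jf\|$. It satisfies $\|f\|\le\|f\|_R\le M\|f\|$ and, for $\zeta\in\C$,
\begin{equation}\label{norm}
\|Jf\|_R\le\frac{\|f\|_R}R,\qquad \Big(1-\frac{|\zeta|}R\Big)\|f\|_R\le\|(I+\zeta J)f\|_R\le\Big(1+\frac{|\zeta|}R\Big)\|f\|_R .
\end{equation}

\begin{lemma}\label{Lproj}
Let $q(s)=\prod_{j=0}^m(s+\zeta_j)$ be real and Hurwitz, and let $p$ be real with $\deg p\le m$. Put $\tilde p(\xi)=\xi^mp(-1/\xi)$. Then
\[
\min_{\deg r\le m}\Big\|\frac{pG-r}q\Big\|=\Big\|\tilde p(J)\prod_{j=0}^m(I+\zeta_jJ)^{-1}g\Big\|.
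\]
The minimum is attained by the real polynomial $r$ with $r\equiv pG\pmod{q(-s)}$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the orthogonal projection of $L^2(i\R)$ onto $H^2$. By \eqref{res}, for $f\in\HH$ and $\zeta\in\C_+$ the function $\mathcal P[\hat f/(\zeta-s)]$ is the transform of $J(I+\zeta J)^{-1}f$. Multiplication by $1/(\zeta-s)$ preserves $(H^2)^\perp$. Hence, if $\phi$ is proper and rational with poles in $\C_+$, then $\mathcal P[\phi\hat g]$ is the transform of $\tilde\phi(J)g$, where $\tilde\phi(\xi)=\phi(-1/\xi)$.

Take $\phi(s)=-sp(s)/q(-s)$, for which $\tilde\phi(\xi)=\tilde p(\xi)/\prod(1+\zeta_j\xi)$. We have $G=G(0)-s\hat g$, and $r/q(-s)\perp H^2$ whenever $\deg r\le m$. So $\mathcal P[(pG-r)/q(-s)]=\mathcal P[\phi\hat g]$ for every such $r$. For the stated $r$, the function $(pG-r)/q(-s)$ lies in $H^2$. Finally, $|q(-s)|=|q(s)|$ on $i\R$.
\end{proof}

\section{An inequality for all observers of order $n$}\label{low}

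The next lemma says that a small error forces the measurement filter $K$ to roll off like the reciprocal of a polynomial of degree $n$. Both general lower bounds follow from it.

\begin{lemma}\label{Lkey}
Assume (A) and (B). Fix $0<\eta<1$ and a deflation at level $R$. For an observer of order $n$ with $\|E\|<\infty$, write
\[
\det(s-A_o)=\prod_{j=1}^n(s+\zeta_j),\qquad q_R(s)=\prod_{j=1}^n\frac{s+\zeta_j}{1+|\zeta_j|/R},\qquad m=n+d-1 .
\]
Then, with $C$ depending only on the plant,
\begin{equation}\label{key}
|K(s)\nu(s)q_R(s)|\le C\Theta\,\frac{\|E\|}{\chi_{m+\ell}}\Big(\frac{1+|s|/(\eta R)}{1-\eta}\Big)^m,\qquad\re s\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\det(s-A_o)$. A nonzero component of $K\nu$ has the form $p/q$ with $\deg p\le m$. By \eqref{Eform}, the same component of $\varphi E/(s+1)^d$ is $(r-pG)/(q\,(s+1)^d)$ with $\deg r\le m$. By Lemma \ref{Lproj}, the function
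\[
f=\tilde p(J)(I+J)^{-d}\prod_{j=1}^n(I+\zeta_jJ)^{-1}g
\]
satisfies $\|f\|\le C\|E\|$. Applying $\Delta(J)$ and using \eqref{norm}, we get
\begin{equation}\label{k1}
\|\tilde p(J)\Delta(J)g\|_R\le C\Theta\|E\|\prod_{j=1}^n(1+|\zeta_j|/R).
\end{equation}

Write $p(s)=p_0\prod_{i=1}^{m'}(s-s_i)$, so that $\tilde p(\xi)=\pm p_0\xi^{m-m'}\prod(1+s_i\xi)$. If $|s_i|\le\eta R$, put $\rho_i=R$. In this case \eqref{norm} gives
\[
\|(I+s_iJ)f_1\|_R\ge(1-\eta)\rho_i\|Jf_1\|_R,\qquad f_1\in\HH_R .
\]
If $|s_i|>\eta R$, put $\rho_i=|s_i|$ and write $I+s_iJ=s_i(J+1/s_i)$. Treating the factors one at a time leaves a monic polynomial of degree $m$ in $J$ applied to $\Delta(J)g$. Hence
\begin{equation}\label{k2}
\|\tilde p(J)\Delta(J)g\|_R\ge(1-\eta)^m\chi_{m+\ell}\,|p_0|\prod\rho_i .
\end{equation}
In both cases $|s-s_i|\le\rho_i(1+|s|/(\eta R))$. Thus $|p(s)|\le(1+|s|/(\eta R))^m|p_0|\prod\rho_i$, and \eqref{key} follows from \eqref{k1} and \eqref{k2}.
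\end{proof}

\section{Design of finite-order observers}\label{des}

Assume (A) and (B). Fix $0<\eta<1$, an integer $N\ge1$, and a deflation $\Delta(\xi)=\prod_{j=1}^\ell(\xi-\xi_j)$ at a level $R>2\max_\Sigma|\lambda|$. The design has four steps.
\begin{itemize}
\item Take a real monic $P$ of degree $N$ with $\|P(J)g\|=\chi_N$. Replace by $0$ each of its zeros of modulus greater than $2/R$. Call the resulting numbers $\alpha_1,\dots,\alpha_N$, and put $p(s)=\prod(1+\alpha_is)$. This real polynomial has no zero in $\Sigma$.
\item Choose a real Hurwitz polynomial $q(s)=c_q\prod_{j=0}^N(s+\zeta_j)$ with $c_q>0$ and $|\zeta_j|\le\eta R$. Put $K_0=\I[q/p]$.
\item Let $\theta(s)$ be the monic multiple of $\varphi_+(-s)\prod_{j=1}^\ell(s+1/\xi_j)$. Let $r$ be the polynomial of degree less than $\deg(q\theta)$ with $r\equiv p\theta G\pmod{q(-s)\theta(-s)}$. Put $G_0=r/(q\theta)$.
\item Set $K=K_0\,p/q$ and $K_u=(\bb-K_0G_0\nu)/\varphi$.
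\end{itemize}
So the measurement is first filtered by $p/q$, and the filtered sensor $pG/q$ is then replaced by the rational model $G_0$.

\begin{lemma}\label{Ldesign}
The pair $(K,K_u)$ is realized by an observer of order at most $N+1+\ell+4d$. With $C$ depending only on the plant,
\begin{equation}\label{design}
\|E\|\le C\Theta\,\|K_0\|\,c_q^{-1}(1-\eta)^{-N-1}\chi_N .
\end{equation}
\end{lemma}

\begin{proof}
The function $K$ satisfies \eqref{interp}, and $G_0\equiv pG/q\pmod{\varphi_+}$ because $\varphi_+$ divides $\theta(-s)$. Hence $K_u$ has no pole in $\Sigma$. Both $K$ and $K_u$ are therefore real, stable and strictly proper. The identity
\[
[\,K\ \ K_u\,]=[\,0\ \ \bb/\varphi\,]+K_0\,\frac{[\,p\theta\ \ {-r}\,]}{q\theta}\begin{pmatrix}1&0\\0&\nu/\varphi\end{pmatrix}
\]
bounds the McMillan degree by $3d+\deg(q\theta)$. A minimal realization is the required observer.

By \eqref{Eform}, $E=K_0(G_0-pG/q)\nu/\varphi$. The function $\nu/\varphi$ is bounded on $i\R$, and $K_0$ lies in a fixed finite-dimensional space. So $\|E\|\le C\|K_0\|\,\|G_0-pG/q\|$.

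Apply Lemma \ref{Lproj} to $p\theta/c_q$ and $q\theta/c_q$. A factor $s+\lambda$ of $\theta$ contributes the operator $(\lambda J-I)(I+\lambda J)^{-1}$. The factors with $\lambda=1/\xi_j$ multiply to $\pm\Delta(-J)^{-1}\Delta(J)$. By \eqref{res}, those coming from $\varphi_+$ have norms bounded in terms of the plant. Using \eqref{norm}, we obtain
\[
\|G_0-pG/q\|\le C\|\Delta(-J)^{-1}\|\,c_q^{-1}(1-\eta)^{-N-1}\Big\|\prod_{i=1}^N(J-\alpha_i)\,\Delta(J)g\Big\|_R .
\]
If $|\alpha|>2/R$ and $f\in\HH_R$, then $\|(J-\alpha)f\|_R\ge\|f\|_R/R\ge\|Jf\|_R$. The last norm in the display is therefore at most $\|P(J)\Delta(J)g\|_R\le M\|\Delta(J)\|\chi_N$.
\end{proof}

An observer of lower order can be padded with idle stable states, so this lemma bounds \eqref{defE} for all $n\ge N+1+\ell+4d$.

\section{Optimal error of finite-order observers}\label{main}

\begin{theorem}\label{T1}
Assume (A) and (B). For each $0<\varepsilon<1$ there is an integer $j$ such that, for all large $n$,
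\[
(1-\varepsilon)^n\kappa^n\chi_{n+j}\le\E_n\le(1+\varepsilon)^n\kappa^n\chi_{n-j}.
\]
In particular, $(\E_n/\chi_n)^{1/n}\to\kappa$ if $\chi_{n+1}/\chi_n=e^{o(n)}$.
\end{theorem}

\begin{proof}
Let $0<\eta<1/2$. For the lower bound, fix a deflation at a level $R$ with $\max_\Sigma|\lambda|\le\eta^2R$ and $\eta R\ge4\kappa$. Consider an observer with $\|E\|<\infty$. If $|\zeta_j|>\eta R$, the corresponding factor of $q_R$ has modulus at least $\eta R/4\ge\kappa$ on $\Sigma$. The other factors $s+\zeta_j$ form a real monic Hurwitz polynomial, and their denominators in $q_R$ are at most $1+\eta$. By \eqref{kappa},
\[
\max_\Sigma|q_R|\ge\big(\kappa/(1+\eta)\big)^n .
\]
On $\Sigma$ we have $K\nu=\bb/G\ne0$. Evaluating \eqref{key} where this maximum is attained gives
\[
\|E\|\ge c\Big(\frac{(1-\eta)\kappa}{(1+\eta)^2}\Big)^n\chi_{n+d-1+\ell}.
\]

For the upper bound, choose a real monic Hurwitz $q_0$ of degree $m_0$ with $|q_0|^{1/m_0}\le(1+\eta)\kappa$ on a bounded neighbourhood $\mathcal U$ of $\Sigma$. Fix $R$ so large that $\mathcal U$ and the zeros of $q_0$ lie in $|s|\le\eta R/2$. Let $N+1$ be the largest multiple of $m_0$ not exceeding $n-\ell-4d$, and use the design with $q=q_0^{(N+1)/m_0}$. On $\mathcal U$ we have $|p|\ge(1-\eta)^N$, so $\|K_0\|\le C((1+\eta)\kappa/(1-\eta))^n$. By \eqref{design},
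\[
\E_n\le C\Big(\frac{(1+\eta)\kappa}{(1-\eta)^2}\Big)^n\chi_N,\qquad n-\ell-4d-m_0\le N\le n .
\]
Take $\eta$ small, and use $\chi_{k+1}\le\|J\|\chi_k$ to pass to a common shift $j$.
\end{proof}

When the noise variance is bounded, the role of $\kappa$ is taken by $n/(2h(v))$.

\begin{theorem}\label{T2}
Assume (A) and (B). Suppose that the sensor has type at most $\tau$, and that $n^\beta\chi_n^{1/n}$ has a finite positive limit for some $\beta>0$. For each $0<\varepsilon<1$ there is a number $L$, depending only on $\varepsilon$, such that for every $v>V(0)$, with $h=h(v)$,
\begin{equation}\label{noisy}
(1-\varepsilon)e^{-L\tau/h}\le\liminf_{n\to\infty}\frac{2h}n\Big(\frac{\E_n(v)}{\chi_n}\Big)^{1/n}\le\limsup_{n\to\infty}\frac{2h}n\Big(\frac{\E_n(v)}{\chi_n}\Big)^{1/n}\le(1+\varepsilon)e^{L\tau/h}.
\end{equation}
In particular, if $\tau=0$ then $\E_n(v)^{1/n}\sim n\chi_n^{1/n}/(2h(v))$.
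\end{theorem}

\begin{proof}
Enlarging $L$ weakens \eqref{noisy}, so the two sides may be proved with different $L$. In both parts we deflate at level $R=Ln/h$. Then $\Theta\le e^{L\tau n/h+o(n)}$ and $\ell=o(n/\log n)$. The hypothesis on $\chi_n$ implies that shifting its index by $o(n/\log n)$ changes it by a factor $e^{o(n)}$.

\emph{Lower bound.} Choose $0<\eta<1/2$ so small that
\[
\frac{(1-\varepsilon)\sqrt{1+\eta^2}}{1-\eta}<1-\frac\varepsilon2,\qquad h':=\Big(\frac{1-2\eta}{1-\varepsilon/2}-\eta\Big)h>h,
\]
and let $L=\eta^{-3}$. If the first inequality in \eqref{noisy} fails, then for infinitely many $n$ there are observers with
\[
\|K\|^2\le v,\qquad \|E\|\le\Big(\frac{(1-\varepsilon)n}{2h}e^{-L\tau/h}\Big)^n\chi_n .
\]
Along a subsequence, $K$ converges weakly in $H^2$, hence locally uniformly in $\C_+$. The limit $K_\infty$ satisfies \eqref{interp} and $\|K_\infty\|^2\le v$. We shall show that $K_\infty\in e^{-h's}H^2$. This gives $v\ge V(h')>V(h)=v$, a contradiction.

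With $m=n+d-1$, put
\[
\mu=\frac{(1-\varepsilon/2)n}{2h},\qquad F(s)=\frac{K(s)\nu(s)}{(s+1)^d\,(1+s/(\eta^2R))^m}.
\]
Then $\|F\|\le C$. On $i\R$, the Cauchy--Schwarz inequality gives
\[
1+|s|/(\eta R)\le\sqrt{1+\eta^2}\,|1+s/(\eta^2R)| .
\]
So \eqref{key} implies $\|Fq_R\|\le\mu^n$ for large $n$. Let $Q$ be the real Hurwitz polynomial of degree $n$, with positive leading coefficient, such that $|Q|^2=|q_R|^2+\mu^{2n}$ on $i\R$. Then $\|FQ\|\le C\mu^n$. Define $\Lambda=n^{-1}\log Q-\log\mu$ on $\C_+$, with the branch that is real on $(0,\infty)$. The pointwise bound for $H^2$ functions gives
\begin{equation}\label{Fbound}
|F(s)|\le C(\re s)^{-1/2}e^{-n\re\Lambda(s)},\qquad s\in\C_+ .
\end{equation}

The maximum principle, applied to $1/Q$ and $q_R/Q$, shows that $|Q|\ge\max(\mu^n,|q_R|)$ in $\C_+$. Thus $\re\Lambda\ge0$. Also $|\operatorname{Im}\Lambda|<\pi/2$, since $Q$ is Hurwitz of degree $n$. Consequently $\re\sinh\Lambda$ is a nonnegative harmonic function, and it is at most $\sinh\re\Lambda$.

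We estimate it at $\rho=\eta R$, noting that $\mu\le\eta\rho$. For $\zeta\in\C_+$,
\[
|\rho+\zeta|\ge(\rho^2+|\zeta|^2)^{1/2}\ge\frac{\rho\,(1+|\zeta|/R)}{\sqrt{1+\eta^2}} .
\]
Hence $e^{\Lambda(\rho)}\ge q_R(\rho)^{1/n}/\mu\ge(1-\eta)\rho/\mu$, and so $\sinh\Lambda(\rho)\ge(1-2\eta)\rho/(2\mu)$. Harnack's inequality in the half-plane now gives
\[
\sinh\re\Lambda(s)\ge\frac{\rho\,\re s}{|s+\rho|^2}\cdot\frac{(1-2\eta)\rho}{2\mu},\qquad s\in\C_+ .
\]
For fixed $s$ it follows that $\liminf n\re\Lambda(s)\ge(h'+\eta h)\re s$. Since $(1+s/(\eta^2R))^m\to e^{\eta hs}$, the limit in \eqref{Fbound} is
\[
|K_\infty(s)\nu(s)|\le C|s+1|^d(\re s)^{-1/2}e^{-h'\re s}.
\]
Thus $e^{h's}K_\infty$ is polynomially bounded in a right half-plane. By the Paley--Wiener theorem, the inverse transform of $K_\infty$ vanishes on $(0,h')$, as claimed.

\emph{Upper bound.} Choose $0<\eta<1/3$ with $(1-\eta)^{-2}(1-2\eta)^{-1}\le1+\varepsilon$. Take $q_0$, $m_0$, $\delta$ from Lemma \ref{Lcheb}. Let $n_1=N+1$ be the largest multiple of $m_0$ not exceeding $n-\ell-4d$, and use the design with
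\[
q(s)=q_0(h_1s/n_1)^{n_1/m_0},\qquad h_1=(1-2\eta)h .
\]
Choose $L$, depending only on $\eta$, so large that the zeros of $q$ lie in $|s|\le\eta R$, that $L\ge2/\eta$, and that $\delta(1-2\eta)^2L^2\ge4$. Since $p$ is real,
\[
|p(i\omega)|^2=\prod(1+\alpha_i^2\omega^2)\le(1+4\omega^2/R^2)^N\le|q(i\omega)|^2 .
\]
Hence $\|K\|\le\|K_0\|$. Near $\Sigma$ we have $q/p=e^{h_ns}(1+O(1/n))$, where $h_n=h_1-\sum\alpha_i$. The sum is real and has modulus at most $2h/L\le\eta h$. So $0\le h_n\le(1-\eta)h$, and for large $n$
\[
\|K\|^2\le\|K_0\|^2\le V((1-\eta)h)+o(1)\le v .
\]
Finally, $c_q\ge(2(1-\eta)h_1/n_1)^{n_1}$ and $n-n_1=o(n/\log n)$. By \eqref{design},
\[
\E_n(v)\le e^{L\tau n/h+o(n)}\Big(\frac{n}{2h(1-\eta)^2(1-2\eta)}\Big)^n\chi_n .\qedhere
\]
\end{proof}

\section{ODEs with output delay}\label{delay}

Let $y(t)=C_2x_2(t-\tau)$, realized by the transport equation of \cite[Section 8]{FWG}. Then $G(s)=e^{-\tau s}$.

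\begin{theorem}\label{Tdelay}
For every plant allowed by (A) and every $\tau>0$,
\[
\lim_{n\to\infty}n\,\E_n^{1/n}=\frac{e\kappa\tau}4 .
\]
For every $v>V(0)$, $\liminf_n\E_n(v)^{1/n}>0$. As $v\to\infty$, both $\liminf_n\E_n(v)^{1/n}$ and $\limsup_n\E_n(v)^{1/n}$ are asymptotic to $e\tau/(8h(v))$.
\end{theorem}

\begin{proof}
Here $g$ is the indicator function of $(0,\tau)$, $\HH=L^2(0,\tau)$, and $Jf(t)=\int_t^\tau f$. So (B) holds. Since $\|J^j\|\le\tau^j/j!$, we may take $\Delta=1$ and $M=e^{\tau R}$, and the type is at most $\tau$. We have $J^jg=(\tau-t)^j/j!$. Hence $n!\chi_n$ is the norm of the monic Legendre polynomial of $[0,\tau]$, and $\chi_n$ is given by \eqref{chidelay}. Therefore $n\chi_n^{1/n}\to e\tau/4$. Apply Theorems \ref{T1} and \ref{T2}, noting that $h(v)\to\infty$ with $v$.
\end{proof}

\section{ODEs with heat sensor dynamics}\label{heat}

We now use the rod of \cite[Section 9]{FWG}, without its reaction term, as a sensor:
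\begin{equation}\label{rod}
w_t=w_{xx}\ \text{ on }(0,1),\qquad w(0,t)=0,\quad w_x(1,t)=C_2x_2(t),\quad y(t)=w(1,t).
\end{equation}
Its transfer function is $\tanh\sqrt s/\sqrt s=\sum_k2/(s+(k-\frac12)^2\pi^2)$. More generally, let
\begin{equation}\label{diff}
G(s)=\sum_{k\ge1}\frac{c_k}{s+\lambda_k},\qquad c_k\ge ck^{-C},\qquad\sum_{k\ge1}\frac{c_k}{\lambda_k}<\infty,
\end{equation}
where, for some $\lambda_*>0$ and $\beta>1$,
\begin{equation}\label{weyl}
\lambda_1>0,\qquad\lambda_{k+1}\ge(1+c/k)\lambda_k,\qquad\lambda_k\sim\lambda_*k^\beta .
\end{equation}
Such a $G$ is irrational and has no zero in $\C_+$. With $\xi_k=1/\lambda_k$ we have $g(t)=\sum c_k\xi_ke^{-\lambda_kt}$.

\begin{lemma}\label{Ltype}
A sensor with \eqref{diff} and \eqref{weyl} satisfies (B) and has type at most $0$.
\end{lemma}

\begin{proof}
We use the following classical fact \cite{FR}. If positive numbers $\lambda_k$ are uniformly separated and $\sum1/\lambda_k<\infty$, then there are functionals $a_k$ on $L^2(0,\infty)$, biorthogonal to the functions $e^{-\lambda_kt}$, with $\|a_k\|\le C_\delta e^{\delta\lambda_k/2}$ for every $\delta>0$.

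The closed span of these exponentials contains $\HH$. On this span, for $t>0$,
\[
\T_tf=\sum_ka_k(f)e^{-\lambda_kt}e^{-\lambda_k\,\cdot},
\]
and the series converges in operator norm, locally uniformly in $t$. So $\T_t$ is compact and norm continuous for $t>0$, and exponentially stable. This gives (B).

Let $\Delta(\xi)=\prod_{\lambda_k<R}(\xi-\xi_k)$, which has degree $\ell=O(R^{1/\beta})$. For $f\in\HH_R$ the terms with $\lambda_k<R$ vanish. Hence $\|\T_tf\|\le C_\delta e^{-R(t-\delta)}\|f\|$ for $t\ge\delta$. The same bound holds for $t<\delta$, because $\T_t$ is a contraction. Since $J^j=\int_0^\infty t^{j-1}\T_t\,dt/(j-1)!$, we may take $M=C_\delta e^{\delta R}$. Also $\|\Delta(J)\|\le C^\ell$, and $\|\Delta(-J)^{-1}\|\le(2R)^\ell$ by \eqref{res}. As $\delta$ is arbitrary, the least admissible $M$ gives $\log\Theta\le o(R)$.
\end{proof}

To compute $\chi_n$ we first reduce it to a problem on point configurations. For a finite set $S\subset\mathbb N$ and $k\in\mathbb N$, put
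\[
\Omega_S(k)=\prod_{i\in S\setminus\{k\}}\frac{(\xi_k-\xi_i)^2}{\xi_k+\xi_i}.
\]

\begin{lemma}\label{Lnodes}
If $S$ has $n$ elements, then
\[
\chi_n\le C\sup_{k\notin S}\Omega_S(k),\qquad \chi_{n-1}\ge n^{-2}(\xi_{\max S}/2)^{1/2}\min_{k\in S}c_k\xi_k\Omega_S(k).
\]
\end{lemma}

\begin{proof}
Let $\mathfrak m=\sum c_k\xi_k^2\delta_{\xi_k}$, so that $\int(1+\xi^{-1})\,d\mathfrak m<\infty$. For a real polynomial $P$, put $F_P(s)=\int P(\xi)(s+\xi)^{-1}d\mathfrak m(\xi)$. The function $(s+\xi)^{-1}$ is the reproducing kernel of $H^2$ at $\xi$, and has norm $(2\xi)^{-1/2}$. Hence
\[
\|P(J)g\|^2=\iint\frac{P(\xi)P(\xi')}{\xi+\xi'}\,d\mathfrak m(\xi)\,d\mathfrak m(\xi')=\|F_P\|^2 .
\]
Let $Q(\xi)=\prod_{i\in S}(\xi-\xi_i)$ and $W(\xi)=\prod_{i\in S}(\xi+\xi_i)$. Then $|Q|=|W|$ on $i\R$.

For the first inequality, let $P$ be the monic orthogonal polynomial of degree $n$ for $d\mathfrak m/W$. The expression $(W(\xi)Q(-s)-Q(\xi)W(-s))/(s+\xi)$ is a polynomial in $\xi$ of degree less than $n$. Orthogonality therefore gives
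\[
F_P(s)=\frac{W(-s)}{Q(-s)}\int\frac{P(\xi)Q(\xi)}{W(\xi)(s+\xi)}\,d\mathfrak m(\xi).
\]
We also have $\int P^2d\mathfrak m/W\le\int Q^2d\mathfrak m/W$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\chi_n\le\int\frac{|PQ|}{W\sqrt{2\xi}}\,d\mathfrak m\le\Big(\int\frac{Q^2}W\,d\mathfrak m\Big)^{1/2}\Big(\int\frac{Q^2}{2\xi W}\,d\mathfrak m\Big)^{1/2}\le C\sup_{k\notin S}\Omega_S(k).
\]

For the second, let $P_0$ be the monic orthogonal polynomial of degree $n-1$ for $d\mathfrak m/W$. Write $P_0/Q=\sum_{i\in S}b_i/(\xi-\xi_i)$. Then $\sum b_i=1$, so the largest modulus $|b_k|$ is at least $1/n$. Moreover,
\[
\|P_0/W\|=\|P_0/Q\|_{L^2(i\R)}\le n|b_k|(2\xi_{\max S})^{-1/2}.
\]
For any real monic $P$ of degree $n-1$,
\[
\|F_P\|\,\|P_0/W\|\ge\int\frac{PP_0}W\,d\mathfrak m=\int\frac{P_0^2}W\,d\mathfrak m\ge c_k\xi_k^2\,\frac{b_k^2Q'(\xi_k)^2}{W(\xi_k)}=\frac12b_k^2c_k\xi_k\Omega_S(k).
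\]
Dividing by the bound for $\|P_0/W\|$ proves the claim.
\end{proof}

\begin{theorem}\label{Theat}
Assume (A), \eqref{diff} and \eqref{weyl}. Let $\gamma=1/\beta$ and
\[
\mathfrak c_\beta=\frac{e^\beta}4\Bigg[\frac{\Gamma(\frac{1+\gamma}2)\,\Gamma(1+\gamma)}{\Gamma(\frac{1+3\gamma}2)}\Bigg]^\beta .
\]
Then $\lambda_n\chi_n^{1/n}\to\mathfrak c_\beta$. Consequently, for every $v>V(0)$,
\[
\E_n^{1/n}\sim\frac{\mathfrak c_\beta\,\kappa}{\lambda_n},\qquad\E_n(v)^{1/n}\sim\frac{\mathfrak c_\beta\,n}{2h(v)\lambda_n}.
\]
For the rod \eqref{rod},
\[
\lim_{n\to\infty}n^2\E_n^{1/n}=\frac{2\pi e^2\kappa}{\Gamma(1/4)^4},\qquad\lim_{n\to\infty}n\,\E_n(v)^{1/n}=\frac{\pi e^2}{\Gamma(1/4)^4\,h(v)} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Ltype} and Theorems \ref{T1} and \ref{T2}, only the limit for $\chi_n$ needs proof. The values for the rod then follow from $\mathfrak c_2=2\pi^3e^2/\Gamma(1/4)^4$. Put
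\[
\mathsf k(\xi,\xi')=\log\frac{(\xi-\xi')^2}{\xi+\xi'},\qquad\text{so that}\qquad\mathsf k(t\xi,t\xi')=\mathsf k(\xi,\xi')+\log t .
\]

\emph{Step 1: the limiting distribution of the indices.} Let $Z\in(0,1]$ and $\Phi(z)=\Ex Z^z$ be as in Lemma \ref{Leq}. Let $Y$ be uniform on $(0,1)$ and independent of $Z$. Put $t_*=\Phi(\gamma)$ and $T=t_*YZ^{-\gamma}$. The density of $T$ is
\[
\varrho(t)=t_*^{-1}\,\Ex\big[Z^\gamma\mathbf 1\{t<t_*Z^{-\gamma}\}\big].
\]
It is positive and nonincreasing, and equals $1$ on $(0,t_*)$. In particular $\varrho\le1$ and $t\varrho(t)\le1$. Also $\Ex T^{1/4}<\infty$ and $\Ex|\log T|<\infty$.

Let $U(\xi)=\Ex\,\mathsf k(\xi,T^{-\beta})$. Since $T^{-\beta}=(t_*Y)^{-\beta}Z$, conditioning on $Y$ and using Lemma \ref{Leq} gives
\begin{equation}\label{equil}
U(\xi)\ge-\beta\log t_*+\beta-\log(6\sqrt3)=\log\mathfrak c_\beta,\qquad\text{with equality for }0<\xi\le t_*^{-\beta}.
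\end{equation}

\emph{Step 2: the set $S$.} For $1\le i\le n$ define $t_i$ by $\mathbb P(T\le t_i)=i/(n+1)$, and let $k_i=\lfloor(n+1)t_i\rfloor$. Because $\varrho\le1$, we have $1\le k_1<\dots<k_n$. The set $S=\{k_1,\dots,k_n\}$ contains all positive integers below $t_*(n+1)$. The moment bound gives $k_n\le Cn^5$. Since $(n+1)(t_{i+1}-t_i)\ge1/\varrho(t_i)\ge\max(1,t_i)$, we get
\[
k_{i+1}-k_i\ge t_i/2\ge k_i/(2n+2).
\]
Put $\sigma_i=\log(\lambda_n\xi_{k_i})$. By \eqref{weyl},
\begin{equation}\label{spacing}
|\sigma_i-\sigma_j|\ge c|i-j|/n,\qquad|\sigma_i|\le C\log(n+1).
\end{equation}
The numbers $\sigma_i+\beta\log t_i$ are bounded and tend to $0$ as $i,n\to\infty$. The quantile function of $\log T$ is monotone and integrable, so its step approximations converge in $L^1(0,1)$. Hence
\begin{equation}\label{W1}
\frac1n\sum_{i=1}^nf(\sigma_i)\to\Ex f(-\beta\log T)
\end{equation}
uniformly over all $f$ with a given Lipschitz constant.

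\emph{Step 3: convergence of the potentials.} We have
\[
\mathsf k(e^\sigma,e^{\sigma'})=\max(\sigma,\sigma')+H(|\sigma-\sigma'|),\qquad H(t)=\log\frac{(1-e^{-t})^2}{1+e^{-t}},
\]
and $0<H'(t)\le3/t$. Define $\mathsf k_\delta$ by replacing $|\sigma-\sigma'|$ with $\max(\delta,|\sigma-\sigma'|)$. It is Lipschitz in $(\sigma,\sigma')$, and
\[
0\le\mathsf k_\delta-\mathsf k\le3\log^+(\delta/|\sigma-\sigma'|).
\]
The density of $\log T$ is at most $1$, so this replacement changes $U$ by $O(\delta)$ uniformly. In particular, $U$ is continuous on $(0,\infty)$. By \eqref{spacing}, the replacement changes $\frac1n\sum_{i\ne j}\mathsf k(e^{\sigma_j},e^{\sigma_i})$ by $O(\delta)$, uniformly in $j$ and $n$. The omitted term $\mathsf k_\delta(e^{\sigma_j},e^{\sigma_j})/n$ tends to $0$ uniformly in $j$. Apply \eqref{W1} to $\mathsf k_\delta$ and then let $\delta\to0$. This gives
\[
\frac1n\sum_i\mathsf k(\xi,e^{\sigma_i})\le U(\xi)+o(1),\qquad\frac1n\sum_{i\ne j}\mathsf k(e^{\sigma_j},e^{\sigma_i})\ge U(e^{\sigma_j})-o(1),
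\]
uniformly in $\xi>0$ and in $j$.

If $k\notin S$, then $k\ge t_*(n+1)$, so $\lambda_n\xi_k\le t_*^{-\beta}+o(1)$. With \eqref{equil} we conclude that
\[
\sup_{k\notin S}\Omega_S(k)\le e^{o(n)}(\mathfrak c_\beta/\lambda_n)^n,\qquad\min_{k\in S}\Omega_S(k)\ge e^{-o(n)}(\mathfrak c_\beta/\lambda_n)^n .
\]
The other factors in the lower bound of Lemma \ref{Lnodes} are at least a negative power of $n$, since $k_n\le Cn^5$. Hence $\lambda_n\chi_n^{1/n}\to\mathfrak c_\beta$.
\end{proof}

\section{Conclusions}\label{con}

Under (A) and (B), the copy of the sensor in the observer of \cite{FWG} cannot be replaced exactly by finitely many linear time-invariant states, and Theorem \ref{T1} identifies the least error. For the delay and for the diffusive sensors of Section \ref{heat} this error decays faster than any exponential, and its rate constant is explicit. A bound on the noise variance separates the two cases. It destroys the superexponential decay for the delay. For a diffusive sensor it multiplies the required order asymptotically by $\beta/(\beta-1)$.

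We have not found the exact geometric rate for the delay at a fixed $v$, only its behaviour as $v\to\infty$. Nor have we computed $\chi_n$ for diffusive sensors with residues of alternating sign, such as $1/\cosh\sqrt s$. Plants with several inputs or outputs are also left open.

\section{Appendix A}

\begin{lemma}\label{Lcheb}
For each $0<\eta<1$ there are a real Hurwitz polynomial $q_0$ of some degree $m_0$ and a number $\delta>0$ such that $q_0(0)=1$, $q_0'(0)=m_0$, the leading coefficient of $q_0$ is at least $(2(1-\eta))^{m_0}$, and
\[
|q_0(i\omega)|^2\ge(1+\delta\omega^2)^{m_0},\qquad\omega\in\R .
\]
\end{lemma}

\begin{proof}
We use a translated Chebyshev polynomial. For odd $m_0$, define $Q$ by $Q(\sinh z)=\sinh m_0z$. It has degree $m_0$, leading coefficient $2^{m_0-1}$, and imaginary zeros. For $\alpha>0$ put
\[
q_0(s)=\frac{Q(\sinh\alpha+bs)}{\sinh m_0\alpha},\qquad b=\cosh\alpha\,\tanh m_0\alpha .
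\]
This polynomial is Hurwitz, with $q_0(0)=1$ and $q_0'(0)=m_0$. The $m_0$th root of its leading coefficient is at least $2e^{-\alpha}\tanh m_0\alpha$. This exceeds $2(1-\eta)$ if $\alpha$ is small and $m_0$ is then large.

Write $\sinh\alpha+ib\omega=\sinh(\alpha'+i\vartheta)$ with $\alpha'>0$ and $|\vartheta|<\pi/2$. Then $\sinh\alpha'\cos\vartheta=\sinh\alpha$ and $\cosh\alpha'\sin\vartheta=b\omega$, and
\[
|q_0(i\omega)|^2=\frac{\sinh^2m_0\alpha'+\sin^2m_0\vartheta}{\sinh^2m_0\alpha}.
\]
For $\omega\ne0$ we have $\alpha'>\alpha$, so $(|q_0(i\omega)|^{2/m_0}-1)/\omega^2$ is positive. The sine term bounds it away from zero near $\omega=0$, and it has a positive limit at infinity. Take its infimum as $\delta$.
\end{proof}

\begin{lemma}\label{Leq}
The function $\cosh(2t/3)/(2\pi\cosh t)$ is the density of a real random variable $X$. Put $Z=1/\cosh X$. Then
\begin{equation}\label{mom}
\Phi(z):=\Ex Z^z=\Big(\frac2{3\sqrt3}\Big)^z\frac{\Gamma(\frac{1+3z}2)}{\Gamma(\frac{1+z}2)\,\Gamma(1+z)},\qquad z>-\frac13 .
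\end{equation}
Moreover, $U_0(\xi):=\Ex\log\frac{(\xi-Z)^2}{\xi+Z}\ge-\log(6\sqrt3)$ for $\xi\ge0$, with equality on $[0,1]$.
\end{lemma}

\begin{proof}
The beta integral gives
\[
\int_\R\frac{\cosh(2t/3)}{\cosh^{1+z}t}\,dt=2^z\,\frac{\Gamma(\frac z2+\frac16)\,\Gamma(\frac z2+\frac56)}{\Gamma(1+z)} .
\]
This equals $2\pi$ at $z=0$, and the triplication formula yields \eqref{mom}. In particular, $U_0(0)=\Phi'(0)=-\log(6\sqrt3)$.

The density of $Z$ is smooth on $(0,1)$ and belongs to $L^p$ for $1<p<3/2$. So $U_0$ is continuous on $[0,\infty)$ and differentiable on $(0,1)$. For $\xi=1/\cosh a$ with $a>0$,
\[
2\pi\xi U_0'(\xi)=2\,\mathrm{p.v.}\!\int_\R\frac{\cosh(2t/3)}{\cosh t-\cosh a}\,dt-\int_\R\frac{\cosh(2t/3)}{\cosh t+\cosh a}\,dt .
\]
By a standard residue calculation, the last integral is
\[
B(a)=\frac{2\pi\sinh(2a/3)}{\sin(2\pi/3)\sinh a},\qquad|\operatorname{Im}a|<\pi .
\]
By the Plemelj formula, the principal value is the mean of the boundary values $B(a\pm i\pi)$. This mean is $-\cos(2\pi/3)B(a)=B(a)/2$. Hence $U_0$ is constant on $[0,1]$. For $\xi\ge1$ the integrand defining $U_0$ increases with $\xi$.
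\end{proof}

\end{document}
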